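# Asymptotically optimal uncertainty and information exclusion relations for multiple measurements with quantum memory, at Rényi orders below one

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, the strongest uncertainty relation that $k$ orthonormal bases of $n$ qubits can satisfy against an arbitrary finite-dimensional quantum memory, for sandwiched Rényi entropies of orders $\beta_j\in[\frac12,1)$. For every fixed $k\ge2$ and all large $n$ we construct bases such that, for fixed orders,
$$\sum_{j=1}^k H^\uparrow_{\beta_j}(X_j|B)\ \ge\ (k-1)n+\min\{h,(k-1)h\}-O(\sqrt n\log n).$$
Here $h=H^\uparrow_\alpha(A|B)$ and $\frac{\alpha}{\alpha-1}=\sum_j\frac{\beta_j}{\beta_j-1}$. No choice of bases admits a larger leading term or a smaller order $\alpha$. On states whose conditional entropies vanish, combining two-measurement relations gives only $kn/2$, and for von Neumann entropies that value cannot be improved.

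We also obtain the matching information exclusion relation. Up to the same error, the memory holds at most $\max\{0,-H(A|B)\}$ bits of Rényi information, at these orders, about each of the measurements with at most two exceptions. The main tool is a Kashin-type theorem with matrix coefficients of arbitrary size.

## Introduction

An entropic uncertainty relation limits how well an observer can predict incompatible measurements. For two measurements the role of a quantum memory is well understood. If $\mathbb X$ and $\mathbb Z$ are mutually unbiased bases of an $n$-qubit system $A$, and the observer holds $B$, then
$$H^\uparrow_\beta(X|B)+H^\uparrow_\gamma(Z|B)\ \ge\ n+H^\uparrow_\alpha(A|B),\qquad \alpha'=\beta'+\gamma', \tag{1}$$
where $\alpha'=\frac{\alpha}{\alpha-1}$ and, for instance, $\beta,\gamma\in(\frac12,1)$ [1, 6].

McKinlay's thesis [1] refines this relation and converts it into a bound on mutual information. It then asks for relations on more than two measurements that improve on what can be assembled from pairs [1, Section 5.3.2].

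The room for improvement is large. Consider a state whose conditional Rényi entropies all equal $h$. Averaging (1) over the pairs among $k$ bases gives $\frac k2(n+h)$. Simple examples show that no bases can guarantee more than
$$q_k(h):=(k-1)n+\min\{h,(k-1)h\}=\tfrac k2(n+h)+\tfrac{k-2}{2}\,(n-|h|). \tag{2}$$
Without memory, random bases attain $q_k(0)$ to leading order. That proof takes a union bound over states, which is unavailable when the memory has unbounded dimension. For von Neumann entropies the extension to quantum memory is in fact false.

We show that the ceiling (2) is attained at all Rényi orders in $[\frac12,1)$, for every $k$, up to an error that is $o(n)$ for fixed $k$ and fixed orders. The orders are tied by $\alpha'=\sum_j\beta_j'$, which extends the condition in (1) and is also optimal. For three measurements and $h=0$, the bound rises from $3n/2$ to $2n$.

The construction begins with a subspace $\mathcal E$ of half dimension in which the computational basis measurement is always uncertain, to the extent that entanglement permits. We regard membership of $\mathcal E$ as the value of a qubit, and obtain the $k$ bases by rotating this qubit. Any three of the rotations have the identity, and a map into $\mathcal E$, in their linear span. This forces one of any three measurements to be almost maximally uncertain. A two-measurement estimate handles the remaining pair.

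Section 1 covers the background and earlier work. Section 2 constructs the subspace. Section 3 states the uncertainty and exclusion relations and then proves them. Section 4 discusses their scope. A reduction to states with nearly flat marginals is deferred to Appendix A.

## Notation and nomenclature

All systems are finite-dimensional. Logarithms are to base 2, and constants in $O(\cdot)$ are absolute from here on.

| Symbol | Meaning |
|---|---|
| $A$, $N$ | A system of $n$ qubits and its dimension $N=2^n$ |
| $\lvert z\rangle$, $\lvert\hat x\rangle$ | The computational basis, $z\in\mathbb F_2^n$, and the Hadamard basis $N^{-1/2}\sum_z(-1)^{x\cdot z}\lvert z\rangle$ |
| $B$, $C$ | The memory and a purifying system |
| $\lvert\alpha'\rvert$ | $\frac{\alpha}{1-\alpha}$, which is at least $1$ for $\alpha\in[\frac12,1)$ |
| $\lvert M\rvert$, $\lVert M\rVert_p$ | $(M^\dagger M)^{1/2}$ and the Schatten $p$-norm |
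| $\Delta$ | $\sqrt n\log n+\log k$ |

## 1 Background and current literature

### 1.1 Rényi entropic quantities

For $\alpha\in[\frac12,1)$, the sandwiched divergence $D_\alpha$ defines
$$H_\alpha^\uparrow(A|B)=\frac1{1-\alpha}\log\max_{\sigma_B}\operatorname{tr}\Big[\big(\sigma_B^{1/(2|\alpha'|)}\rho_{AB}\,\sigma_B^{1/(2|\alpha'|)}\big)^\alpha\Big] \tag{3}$$
and $I^\downarrow_\alpha(A:B)=\min_{\sigma_A,\sigma_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\sigma_B)$. Both optimisations are over states.

We use the following standard facts [6]. The divergence is non-decreasing in $\alpha$, and $D_{1/2}(\rho\|\sigma)=-2\log\|\sqrt\rho\sqrt\sigma\|_1$. We have $H^\uparrow_\alpha(A|B)\ge H(A|B)\ge-n$. If $B$ contains a classical label $y$ with distribution $p_y$, then
$$H^\uparrow_\alpha(A|B)=|\alpha'|\log\sum_yp_y\,2^{H_\alpha^\uparrow(A|B)_{\rho^y}/|\alpha'|}. \tag{4}$$
Finally, for a measurement with $N$ outcomes, choosing $\sigma_X$ uniform gives
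$$I^\downarrow_\beta(X:B)\le n-H^\uparrow_\beta(X|B). \tag{5}$$

### 1.2 Operator-vector correspondence

We identify $\chi=\sum_z|z\rangle\otimes\chi_z\in\mathcal H_{ABC}$ with a family of matrices $\chi_z:\mathcal H_C\to\mathcal H_B$. Its marginal on $B$ is $\sum_z\chi_z\chi_z^\dagger$. Its marginal on $C$ is the transpose of $\sum_z\chi_z^\dagger\chi_z$. Applying a contraction on $A$ can only decrease these marginals. We write
$$\|\chi\|_p^p=\sum_z\|\chi_z\|_p^p,\qquad \operatorname{rk}\chi=\sum_z\operatorname{rank}\chi_z .$$
The *singular values of* $\chi$ are those of $\bigoplus_z\chi_z$. If $\chi$ is a unit vector and $X$ is the outcome of the computational basis measurement, their squares form the spectrum of the state on $XB$.

### 1.3 Entropic uncertainty relations

The two-measurement theory begins with Maassen and Uffink [3] and with Hall's exclusion principle [4]. Quantum memory was included in [5, 8]. The Rényi versions in [1, 2, 6] rest on Dupuis' chain rules [7].

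For many measurements without memory, see the survey [9]. Adamczak, Latała, Puchała and Życzkowski [10] proved that Haar-random bases attain the Shannon bound $(k-1)n-O(k)$. A recent study of Haar bases [11] treats classical memory and pure bipartite inputs. It also shows that the analogous von Neumann coefficient $k-1-o(1)$ is impossible with unrestricted quantum memory when $k\ge3$.

With quantum memory, the relation of Liu, Mu and Fan [12] holds for every $k$, but its state-independent term is at most $n$. The relations of [13, 14, 15] use families whose size grows with the dimension, such as complete sets of mutually unbiased bases. For extractors, the underlying spectral method is known to require large families [16].

### 1.4 Euclidean sections

Kashin [17] found subspaces of proportional dimension on which the normalised $\ell_1$ and $\ell_2$ norms are equivalent. Talagrand [18] treats subspaces spanned by characters. Indyk [19] and Guruswami, Lee and Razborov [20] gave explicit constructions that combine unbiased bases with extractors or expanders. Fawzi, Hayden and Sen [21] applied Indyk's method to uncertainty relations without quantum memory.

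Our subspace follows the parity-check design of [20]. The use of $\ell_p$ with $p<2$ for such kernels appears in [22]. These works have scalar coefficients, whereas we need matrix coefficients of every size.

### 1.5 Extractors

The one substantial result that we import is the security of Trevisan's extractor against quantum side information, due to De, Portmann, Vidick and Renner.

**Proposition 1.1** ([23]). *There is an absolute constant $c_1$ with the following property. For $2\le\ell\le n$ there are $D\le2^{c_1\log^2n}$ linear maps $M_y:\mathbb F_2^n\to\mathbb F_2^\ell$ such that every classical-quantum state with $H_{\min}(X|R)\ge2\ell+c_1\log n$ satisfies*
$$\frac1D\sum_y\big\|\rho_{M_y(X)R}-2^{-\ell}\mathbb 1\otimes\rho_R\big\|_1\le\frac1{16}.$$

To obtain this form, use [23, Theorem 4.6]. It turns a one-bit $(k_0,\varepsilon)$-strong extractor and a weak design of overlap $r$ into a quantum-proof $(k_0+r\ell+\log\frac1\varepsilon,\,3\ell\sqrt\varepsilon)$-strong extractor. Each output bit is an evaluation of the one-bit extractor.

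For the one-bit extractor take $x\mapsto x\cdot g$, with $g$ drawn from an $\varepsilon^2$-biased set [24]. It is linear in $x$, and $\mathbb E_g(\mathbb E(-1)^{X\cdot g})^2\le2^{-H_{\min}(X)}+\varepsilon^2$, so $k_0=2\log\frac1\varepsilon$ suffices. With $\varepsilon=(96n)^{-2}$ and the weak designs of [25] for $r=2$, the seed has $O(\log^2n)$ bits.

## 2 Subspace framework

### 2.1 Main result

**Theorem 2.1.** *For all sufficiently large $n$ there are a set $\Omega\subset\mathbb F_2^n$ of size $N/2$ and an integer $\ell=\Theta(\sqrt n\log n)$ such that $\mathcal E=\operatorname{span}\{|\hat x\rangle:x\in\Omega\}$ has the following property.*

*Let $B,C$ be any systems, let $m=\min\{\dim B,\dim C\}$, and let $L\ge1$. Suppose that the marginals of $\chi\in\mathcal E\otimes\mathcal H_{BC}$ on $B$ and on $C$ have operator norm at most $L/m$. Then for every $\xi\in\mathcal H_{ABC}$,*
$$\|\chi\|_2^2\le\Gamma\Big(\frac{\operatorname{rk}\xi}{Nm}+\|\chi-\xi\|_2\Big),\qquad\Gamma=36\cdot2^{4\ell}L. \tag{6}$$

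The largest possible rank is $Nm$. When $B$ and $C$ are trivial, the theorem says that no unit vector of $\mathcal E$ is very close to a sparse vector. The essential point is that $\Gamma$ does not depend on the dimensions of $B$ and $C$.

### 2.2 Proofs

#### The construction

Let $\ell=2\lceil c_2\sqrt n\log n\rceil$ and take the maps $M_y$ of Proposition 1.1. Let $K$ be a power of two with $4D\le K<8D$. Put
$$p=2-\frac{2\ell}n,\qquad\kappa=\frac1p-\frac12\ \ge\ \frac{\ell}{2n}.$$
For a sufficiently large absolute constant $c_2$, and then all large $n$, we have
$$1\le p<2,\qquad \ell\ge c_1\log n,\qquad K\le2^{\ell/2},\qquad K2^{-\kappa\ell}\le\tfrac14. \tag{7}$$

Identify $\mathbb F_2^\ell$ with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field of size $2^{\ell/2}$. Fix an additive subgroup $W\subset\mathbb F$ of order $K$ and define
$$f(u,v)=-\sum_{w\in W\setminus\{0\}}(-1)^{\operatorname{Tr}(wuv)}.$$
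Every Fourier coefficient of each summand has modulus $2^{-\ell/2}$, so $|\hat f|\le K2^{-\ell/2}$. Moreover $f(u,v)=1$ unless $uv\in W^\perp$. That exception has probability at most $1/K+2^{-\ell/2}\le2/K$.

By a union bound, at least half of all $x$ satisfy $f(M_yx)=1$ for every surjective $M_y$. Let $\Omega$ consist of $N/2$ such points.

Write $V_y\subset\mathbb F_2^n$ for the row space of $M_y$. If $M_y$ is surjective and $\chi\in\mathcal E\otimes\mathcal H_{BC}$, then the Fourier multiplier $f(M_yx)$ fixes $\chi$. Thus
$$\chi_z=\sum_{a\in\mathbb F_2^\ell}\hat f(a)\,\chi_{z+M_y^\top a}. \tag{8}$$
The index $z+M_y^\top a$ runs once through the coset $z+V_y$.

#### A local inequality

Call a family of positive operators $(F_z)$ a *$y$-decoder* if $\sum_{z\in S}F_z\le\mathbb 1$ for every coset $S$ of $V_y$. The first lemma says that, on $\mathcal E$, the two systems $B$ and $C$ cannot both decode $z$ from its coset. The factorisation in its proof is the one defining Pisier's norm on $S_p[\ell_\infty]$ [26].

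**Lemma 2.2.** *Let $M_y$ be surjective and let $(F_z)$, $(F'_z)$ be $y$-decoders on $B$ and $C$. For $\chi\in\mathcal E\otimes\mathcal H_{BC}$, the family $F\chi F'=(F_z\chi_zF'_z)_z$ satisfies*
$$\|F\chi F'\|_p\le\tfrac14\|\chi\|_p.$$

*Proof.* Fix a coset $S$ and put $a=\sum_{z\in S}|\chi_z^\dagger|$ and $b=\sum_{z\in S}|\chi_z|$. Insert the polar decompositions $\chi_z=|\chi_z^\dagger|^{1/2}u_z|\chi_z|^{1/2}$ into the right side of (8).

This writes each $\chi_z$, $z\in S$, as a product $\mathsf R\,\mathsf D_z\,\mathsf C$ of a block row, a block diagonal matrix and a block column. They satisfy $\mathsf R\mathsf R^\dagger=a$, $\mathsf C^\dagger\mathsf C=b$ and $\|\mathsf D_z\|_\infty\le K2^{-\ell/2}$. By Hölder's inequality,
$$\|F_z\chi_zF_z'\|_p\le K2^{-\ell/2}\,\|F_zaF_z\|_p^{1/2}\,\|F'_zbF'_z\|_p^{1/2}.$$

The function $\operatorname{tr}X^p$ is superadditive and monotone on positive matrices, and $F_z^2\le F_z$. Therefore
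$$\sum_{z\in S}\|F_zaF_z\|_p^p=\sum_{z\in S}\operatorname{tr}(a^{1/2}F_z^2a^{1/2})^p\le\|a\|_p^p\le2^{\ell(p-1)}\sum_{z\in S}\|\chi_z\|_p^p .$$
The same bound holds for $b$. Cauchy–Schwarz now gives
$$\sum_{z\in S}\|F_z\chi_zF_z'\|_p^p\le(K2^{-\kappa\ell})^p\sum_{z\in S}\|\chi_z\|_p^p.$$
Sum over the cosets and use (7). ∎

#### Existence of decoders

The second lemma provides decoders when the supports overlap little. It is an instance of Renes' duality between privacy amplification and data compression [27]. Put $\lambda=2^{n-3\ell}$.

**Lemma 2.3.** *Let $G_z\ge0$ act on a system $B$, with $\sum_z\operatorname{tr}G_z=1$. Suppose that their support projectors satisfy $\sum_zP_z\le\lambda\mathbb 1$. Then there are numbers $e_y\ge0$, with average at most $\frac1{16}$, such that whenever $e_y<1$ the map $M_y$ is surjective and some $y$-decoder satisfies $\sum_z\operatorname{tr}F_zG_z\ge1-e_y$.*

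*Proof.* Let $g_z\in\mathcal H_{BB'}$ purify $G_z$. Let $\omega$ be the marginal of $\sum_z|z\rangle\otimes g_z$ on $R=AB'$, and let $\bar\omega$ be its dephasing in the basis $|z\rangle$.

For $v=\sum_z|z\rangle\otimes v_z\in\mathcal H_R$, the partial inner products $u_z=\langle v_z|g_z\rangle\in\mathcal H_B$ lie in the range of $P_z$. Hence
$$\langle v|\omega|v\rangle=\Big\|\sum_zP_zu_z\Big\|^2\le\lambda\sum_z\|u_z\|^2=\lambda\langle v|\bar\omega|v\rangle .$$

Let $Z^x|z\rangle=(-1)^{x\cdot z}|z\rangle$. These operators leave $\bar\omega$ invariant under conjugation. So the state $N^{-1}\sum_x|x\rangle\langle x|\otimes Z^x\omega Z^x$ has marginal $\bar\omega$ and satisfies $H_{\min}(X|R)\ge n-\log\lambda=3\ell$. Let $e_y$ be the trace norms in Proposition 1.1 for this state.

If $M_y$ is not surjective, it misses at least half of the outputs and $e_y\ge1$. Otherwise, let $\omega_y$ be the pinching of $\omega$ by the cosets of $V_y$. Conditioned on any output, the state of $R$ is a conjugate of $\omega_y$ by some $Z^x$. Thus $e_y=\|\omega_y-\bar\omega\|_1$.

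The states $\omega_y$ and $\bar\omega$ are purified by
$$\sum_z|z\rangle\otimes g_z\otimes|z+V_y\rangle_Y\qquad\text{and}\qquad\sum_z|z\rangle\otimes g_z\otimes|z\rangle_{Y'} .$$
By Uhlmann's theorem and the Fuchs–van de Graaf inequality, some isometry $BY\to BY'$ takes the first vector to one with overlap at least $1-e_y/2$ with the second. Measuring $Y'$ then returns $z$ with probability at least $1-e_y$. Let $F_z$ be the effect on $B$ for the outcome $z$ when $Y$ holds $z+V_y$. This is the required decoder. ∎

#### Proof of Theorem 2.1

Put $\zeta=\|\chi-\xi\|_2$. Since $\|\chi\|_2^2\le L$, we may assume $\zeta\le1$. Let $\eta=\sqrt{m/L}\,\chi$, whose two marginals are at most $\mathbb 1$. Split $\eta=\eta^>+\eta^<$, where $\eta^>$ retains the singular values exceeding $\lambda^{-1/2}$. We first show that
$$\|\eta\|_p\le6\|\eta^<\|_p. \tag{9}$$

Assume $\eta^>\neq0$. The left support projector of $\eta_z^>$ is at most $\lambda\eta_z\eta_z^\dagger$, so these projectors sum to at most $\lambda\mathbb 1$. The same holds on the right. Lemma 2.3 therefore applies to both
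$$G_z=|(\eta_z^>)^\dagger|^p/\|\eta^>\|_p^p\qquad\text{and}\qquad G'_z=|\eta_z^>|^p/\|\eta^>\|_p^p .$$
Choose a seed with $e_y+e_y'\le\frac18$, and let $F,F'$ be the two decoders.

Apply Hölder's inequality with $\frac1p=\frac12+\kappa$ to the block diagonal matrices:
$$\|(\mathbb 1-F)\eta^>\|_p\le\big\|(\mathbb 1-F)|(\eta^>)^\dagger|^{p/2}\big\|_2\,\|\eta^>\|_p^{1-p/2}\le\sqrt{e_y}\,\|\eta^>\|_p .$$
The same estimate holds on the right with $e'_y$. Since $\sqrt{e_y}+\sqrt{e_y'}\le\frac12$, we obtain $\|\eta^>-F\eta^>F'\|_p\le\frac12\|\eta^>\|_p$. Lemma 2.2 gives
$$\tfrac12\|\eta^>\|_p\le\|F\eta^>F'\|_p\le\|F\eta F'\|_p+\|\eta^<\|_p\le\tfrac14\|\eta\|_p+\|\eta^<\|_p .$$
Hence $\|\eta\|_p\le\frac12\|\eta\|_p+3\|\eta^<\|_p$, which is (9).

Now $\eta$ has at most $Nm$ singular values, all at most $1$. By the Eckart–Young theorem, those beyond the largest $\operatorname{rk}\xi$ have squares summing to at most $m\zeta^2$. Therefore
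$$\frac mL\|\chi\|_2^2=\|\eta\|_2^2\le\|\eta\|_p^p\le36\Big(\lambda^{-p/2}\operatorname{rk}\xi+(Nm)^{1-p/2}(m\zeta^2)^{p/2}\Big).$$
Since $N^{1-p/2}=2^\ell$, $\lambda^{-p/2}\le2^{4\ell}/N$ and $\zeta^p\le\zeta$, this gives (6). ∎

## 3 Rényi uncertainty relations for multiple measurements

We first state the relations and their optimality. The proofs are collected in Section 3.4.

### 3.1 Conditional entropy relations

**Theorem 3.1.** *There are absolute constants $c_0,n_0$ such that, for every $n\ge n_0$ and $k\ge2$, there are orthonormal bases $\mathbb X_1,\dots,\mathbb X_k$ of $n$ qubits with the following property. Let $\beta_1,\dots,\beta_k\in[\frac12,1)$ and define $\alpha$ by $\alpha'=\sum_j\beta_j'$. Then for every system $B$ and every state $\rho_{AB}$,*
$$\sum_{j=1}^kH^\uparrow_{\beta_j}(X_j|B)\ \ge\ q_k\big(H_\alpha^\uparrow(A|B)\big)-c_0|\alpha'|\Delta. \tag{10}$$

The bases do not depend on the orders. Since $\alpha<1$ and $q_k$ is increasing, one may replace $H^\uparrow_\alpha(A|B)$ by $H(A|B)$. The same bases also satisfy a bound on the individual measurements.

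**Theorem 3.2.** *For the bases of Theorem 3.1, every $\beta\in[\frac12,1)$ and every state $\rho_{AB}$, all but at most two indices $j$ satisfy*
$$H_\beta^\uparrow(X_j|B)\ \ge\ n+\min\{0,H(A|B)\}-c_0|\beta'|\Delta. \tag{11}$$

### 3.2 Information exclusion relations

Combining these theorems with (5) gives the following.

**Corollary 3.3.** *With the bases and orders of Theorem 3.1, and $h=H^\uparrow_\alpha(A|B)$,*
$$\sum_{j=1}^kI^\downarrow_{\beta_j}(X_j:B)\ \le\ n-h+(k-2)\max\{0,-h\}+c_0|\alpha'|\Delta. \tag{12}$$
*For each $\beta\in[\frac12,1)$, all but at most two indices satisfy*
$$I_\beta^\downarrow(X_j:B)\le\max\{0,-H(A|B)\}+c_0|\beta'|\Delta.$$

When $h\ge0$, the leading term $n-h$ does not depend on $k$. It is the information budget that [1, Theorem 4.5] assigns to two unbiased measurements, now shared among all $k$.

### 3.3 Optimality

**Proposition 3.4.** *Take any $k\ge2$ orthonormal bases of $n$ qubits, and orders as in Theorem 3.1.*

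1. *For every integer $h\in[-n,n]$ there is a state with $H^\uparrow_\alpha(A|B)=h$ such that*
$$\sum_jH^\uparrow_{\beta_j}(X_j|B)\le q_k(h),\qquad\sum_jI^\downarrow_{\beta_j}(X_j:B)\ge n-h+(k-2)\max\{0,-h\}.$$
2. *There is a state with $\sum_jH^\uparrow_{\beta_j}(X_j|B)\le(k-1)n+|\alpha'|$ and $H^\uparrow_\gamma(A|B)\ge(1-|\gamma'|/|\alpha'|)\,n$ for all $\gamma\in[\frac12,\alpha)$.*
3. *For every $h\in[-n,n]$ there is a state with $H(A|B)=h$ and $\sum_jH(X_j|B)=\frac k2(n+h)$.*

For fixed $k$ and fixed orders, part 1 shows that the leading terms of (10) and (12) are optimal. Part 2 shows that (10) fails by an amount linear in $n$ if $\alpha$ is decreased. Part 3 is the von Neumann obstruction (compare [11, Section 8]).

### 3.4 Proofs

#### The bases

Take $\Omega$ and $\mathcal E$ from Theorem 2.1, and let $\Pi$ project onto $\mathcal E$. Choose a bijection $\pi:\Omega^c\to\Omega$ and signs $\epsilon_x$, and set
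$$T=\sum_{x\notin\Omega}\epsilon_x\,|\widehat{\pi(x)}\rangle\langle\hat x| .$$
Then $T^2=0$, $TT^\dagger=\Pi$ and $T^\dagger T=\mathbb 1-\Pi$.

For random signs, $N\langle z|T|z'\rangle$ is a sum of $N/2$ independent signs. By Hoeffding's inequality its modulus exceeds $2\sqrt{nN}$ with probability at most $2e^{-4n}<N^{-2}$. We may therefore fix the signs so that
$$|\langle z|T|z'\rangle|\le2\sqrt{n/N}\qquad\text{for all }z,z'. \tag{13}$$

Let $\omega_1,\dots,\omega_k$ be the $k$-th roots of unity, so that $|\omega_i-\omega_j|\ge4/k$ for $i\ne j$. Define
$$J_j=\omega_jT-\bar\omega_jT^\dagger,\qquad U_j=\frac{\mathbb 1+J_j}{\sqrt2},\qquad\mathbb X_j=\{U_j^\dagger|z\rangle\}_z .$$
Since $J_j^\dagger=-J_j$ and $J_j^2=-\mathbb 1$, each $U_j$ is unitary.

#### Flat states

From now on, set
$$L=1024n^2,\qquad\Gamma=36\cdot2^{4\ell}L,\qquad\zeta=\frac1{8k^2\Gamma^3}.$$
Then $\log(1/\zeta)=O(\Delta)$. Write $m_B,m_C$ for the dimensions of $B,C$. Call a unit vector $\psi\in\mathcal H_{ABC}$ *flat* if its marginals on $B$ and $C$ have operator norms at most $L/m_B$ and $L/m_C$.

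**Lemma 3.5.** *Let $\psi$ be flat, let $m=\min\{m_B,m_C\}$, and let $\beta_j\in[\frac12,1)$. Put*
$$\widetilde H_j=H_{\beta_j}(X_jB)_\psi+4|\beta_j'|\log(1/\zeta).$$

1. *Among any three indices, at least one satisfies $\widetilde H_j\ge n+\log m$.*
2. *For $i\ne j$, we have $\widetilde H_i+\widetilde H_j\ge n+\log(m_Bm_C)$.*

*Consequently $\sum_j(\widetilde H_j-\log m_B)\ge q_k(\log(m_C/m_B))$.*

*Proof.* Let a distribution $r_1\ge r_2\ge\cdots$ have Rényi entropy $H$ of order $\beta<1$. Since $r_R^\beta\le R^{-1}\sum_ir_i^\beta$,
$$\sum_{i>R}r_i\le r_R^{1-\beta}\sum_ir_i^\beta\le(2^H/R)^{1/|\beta'|}.$$
Set $R_j=\lceil2^{H_{\beta_j}(X_jB)}\zeta^{-2|\beta_j'|}\rceil$. Let $\xi_j$ retain the $R_j$ largest singular values of $U_j\psi$, using the singular value decompositions of the individual blocks. Then
$$\|U_j\psi-\xi_j\|_2\le\zeta,\qquad\operatorname{rk}\xi_j\le R_j,\qquad\log(R_j/\zeta)\le\widetilde H_j. \tag{14}$$
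The marginals of $\xi_j$ on $B$ and $C$ are at most those of $\psi$.

*Part 1.* The operator $\sqrt2\,\omega_jU_j$ is the value at $\omega_j$ of the quadratic polynomial $\omega^2T+\omega\mathbb 1-T^\dagger$. By Lagrange interpolation, both $T$ and $\mathbb 1$ are linear combinations of any three of the $U_j$. In each combination the moduli of the coefficients sum to at most $3\cdot2\sqrt2\,(k/4)^2<k^2$.

Let $R$ be the sum of the three ranks $R_j$. Both $T\psi$ and $\psi$ lie within $k^2\zeta$ of vectors of rank at most $R$. Put $\delta=R/(Nm)+k^2\zeta$. The vectors $T\psi$ and $\Pi\psi$ satisfy the hypotheses of Theorem 2.1, and $\|\psi-\Pi\psi\|_2=\|T\psi\|_2$. Hence
$$\|T\psi\|_2^2\le\Gamma\delta,\qquad\|\Pi\psi\|_2^2\le\Gamma\big(\delta+\sqrt{\Gamma\delta}\big).$$
The left sides sum to $1$, which forces $\delta\ge1/(4\Gamma^3)$. Thus $R\ge Nm/(8\Gamma^3)$, and one of the three ranks satisfies $R_j\ge Nm\zeta$. Now use (14).

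*Part 2.* Put $\nu=|\omega_j-\omega_i|$ and $J=(J_j-J_i)/\nu$. This is a unitary, and by (13) its entries have modulus at most $4\sqrt{n/N}$. Using $J_i^2=J_j^2=-\mathbb 1$, we find
$$U_j^\dagger(J_j-J_i)U_i=\mathbb 1+J_jJ_i=\mathbb 1-\omega_j\bar\omega_i\,\Pi-\bar\omega_j\omega_i\,(\mathbb 1-\Pi).$$
The Hermitian part of this operator is $\frac{\nu^2}2\mathbb 1$. So $\operatorname{Re}\langle U_j\psi|JU_i\psi\rangle=\nu/2\ge2/k$, and
$$|\langle\xi_j|J\xi_i\rangle|\ge2/k-2\zeta\ge1/k. \tag{15}$$

For an upper bound, define $a_j=\sum_z|\xi_{j,z}^\dagger|$ and $b_j=\sum_z|\xi_{j,z}|$. Write $a_j$ as the row of support projectors of the $|\xi_{j,z}^\dagger|$ times the column of the $|\xi_{j,z}^\dagger|$. The row has Hilbert–Schmidt norm at most $\sqrt{R_j}$. The column has operator norm at most $\sqrt{L/m_B}$. Arguing in the same way for $b_j$ gives
$$\|a_j\|_2^2\le LR_j/m_B,\qquad\|b_j\|_2^2\le LR_j/m_C .$$

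Singular value decompositions and Cauchy–Schwarz give $|\operatorname{tr}y^\dagger x|^2\le\operatorname{tr}(|y^\dagger||x^\dagger|)\operatorname{tr}(|y||x|)$ for matrices $x,y$. Applying Cauchy–Schwarz again, over the pairs $(z,z')$,
$$|\langle\xi_j|J\xi_i\rangle|\le4\sqrt{\frac nN}\,\sqrt{\operatorname{tr}(a_ja_i)\operatorname{tr}(b_jb_i)}\le4L\sqrt{\frac{nR_iR_j}{Nm_Bm_C}} .$$
Together with (15), this yields $R_iR_j\ge Nm_Bm_C/(16nk^2L^2)\ge Nm_Bm_C\,\zeta$. Again use (14).

For the final claim, apply part 2 to the two smallest $\widetilde H_j$. By part 1, each of the other $k-2$ is at least $n+\log m$. ∎

#### From flat states to all states

Let $\psi\in\mathcal H_{ABC}$ be a unit vector. A *family of blocks* consists of mutually orthogonal projectors $P_i$ on $B$ and mutually orthogonal projectors $Q_i$ on $C$, with weights $w_i=\|(P_i\otimes Q_i)\psi\|_2^2>0$. Its *total weight* is $w=\sum_iw_i$.

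We regard the unit vector $\psi_i=(P_i\otimes Q_i)\psi/\sqrt{w_i}$ as a state on $A$ and the ranges of $P_i$ and $Q_i$. Denote the dimensions of these ranges by $m_{B,i}$ and $m_{C,i}$.

**Lemma 3.6.** *For every family of blocks, every basis $\mathbb X$ and every $\beta\in[\frac12,1)$,*
$$H^\uparrow_\beta(X|B)_\psi\ge|\beta'|\log w+\sum_i\frac{w_i}w\big(H_\beta(XB)_{\psi_i}-\log m_{B,i}\big).$$

*Proof.* We may assume that $\mathbb X$ is the computational basis. In (3) choose $\sigma_B=\sum_i\frac{w_i}{w\,m_{B,i}}P_i$. The trace there equals $\|\sigma_B^{1/(2|\beta'|)}\psi\|_{2\beta}^{2\beta}$. Since $2\beta\ge1$, retaining only the diagonal blocks selected by $P_i\otimes Q_i$ does not increase this norm. The trace is therefore at least
$$\sum_i\Big(\frac{w_i}{w\,m_{B,i}}\Big)^{1-\beta}w_i^\beta\,\|\psi_i\|_{2\beta}^{2\beta}=w^\beta\sum_i\frac{w_i}w\,2^{(1-\beta)(H_\beta(XB)_{\psi_i}-\log m_{B,i})}.$$
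Concavity of the logarithm completes the proof. ∎

The next lemma supplies suitable blocks. It is proved in Appendix A.

**Lemma 3.7.** *Let $n\ge10$ and $\alpha\in[\frac23,1)$. For every unit vector $\psi\in\mathcal H_{ABC}$ there are $t\in[0,4n]$ and a family of blocks such that every $\psi_i$ is flat and*
$$\log\frac{m_{C,i}}{m_{B,i}}\ge H^\uparrow_\alpha(A|B)+t-\log L,\qquad w\ge\frac{2^{-t/|\alpha'|}}L .$$

#### Proof of Theorem 3.1

We have $|\alpha'|=\sum_j|\beta_j'|\ge k\ge2$, so Lemma 3.7 applies to a purification of $\rho_{AB}$. Write $h=H_\alpha^\uparrow(A|B)$. Sum Lemma 3.6 over $j$ and apply Lemma 3.5 to each block:
$$\sum_jH^\uparrow_{\beta_j}(X_j|B)\ge|\alpha'|\log w+q_k(h+t-\log L)-4|\alpha'|\log(1/\zeta).$$
The slopes of $q_k$ lie between $1$ and $k-1$, so
$$q_k(h+t-\log L)\ge q_k(h)+t-(k-1)\log L .$$
Also $|\alpha'|\log w\ge-t-|\alpha'|\log L$. The two occurrences of $t$ cancel, and the remaining losses are $O(|\alpha'|\Delta)$. ∎

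#### Proof of Theorem 3.2

Apply Lemma 3.7 with $|\alpha'|=4n$. This gives flat blocks of total weight at least $1/(2L)$, each with $\log(m_{C,i}/m_{B,i})\ge H(A|B)-\log L$.

Fix three indices and take all $\beta_j=\beta$. In each block, one of the three satisfies part 1 of Lemma 3.5. So a single index $j$ does so on a subfamily of total weight at least $1/(6L)$. Lemma 3.6, applied to that subfamily, gives
$$H^\uparrow_\beta(X_j|B)\ge n+\min\{0,H(A|B)\}-\log L-|\beta'|\log(6L)-4|\beta'|\log(1/\zeta).$$
Thus, for a suitable $c_0$, every triple contains an index satisfying (11). ∎

#### Proof of Proposition 3.4

*Part 1.* Partition $\mathbb X_1=\{|e_x\rangle\}$ into sets $S$ of size $2^{|h|}$, and choose $S$ uniformly at random.

- If $h\ge0$, let $A$ be maximally mixed on the span of $S$, and give $B$ the label $S$.
- If $h<0$, prepare $2^{h/2}\sum_{x\in S}|e_x\rangle_A|x\rangle_B$.

In both cases $B$ determines $S$, so (4) gives $H^\uparrow_\alpha(A|B)=h$. Since $\rho_A$ is maximally mixed, every $X_j$ is uniform.

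Suppose that the conditional states $\rho_B^x$ for a given basis have rank at most $r$. For all states $\sigma_X,\sigma_B$, measuring $X$ and applying Cauchy–Schwarz gives
$$\big\|\sqrt{\rho_{XB}}\sqrt{\sigma_X\otimes\sigma_B}\big\|_1^2\le\frac1N\sum_x\big\|\sqrt{\rho_B^x}\sqrt{\sigma_B}\big\|_1^2\le r\operatorname{tr}\rho_B\sigma_B\le r\|\rho_B\|_\infty .$$
Hence $I_\beta^\downarrow(X:B)\ge-\log(r\|\rho_B\|_\infty)$ for all $\beta\ge\frac12$.

For $h\ge0$, this bound is $n-h$ for the first basis, and the other mutual informations are non-negative. For $h<0$ we have $\|\rho_B\|_\infty=1/N$. The first basis has $r=1$ and every other basis has $r\le2^{n+h}$, so the sum is at least $n-(k-1)h$. This proves the second inequality. The first follows from (5).

*Parts 2 and 3.* With probability $u$ let $A$ be maximally mixed and independent of $B$. Otherwise let it be maximally entangled with $B$. Give $B$ a label recording the case. In the two cases every measured conditional entropy equals $n$ and $0$ respectively.

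For $u=2^{-n/|\alpha'|}$, formula (4) gives
$$H_{\beta_j}^\uparrow(X_j|B)\le n-\frac{|\beta_j'|}{|\alpha'|}n+|\beta_j'|,\qquad H^\uparrow_\gamma(A|B)\ge n-\frac{|\gamma'|}{|\alpha'|}n .$$
Summing the first bound proves part 2. For general $u$ we have $H(X_j|B)=un$ and $H(A|B)=(2u-1)n$, which proves part 3. ∎

## 4 Discussion

### 4.1 Immediate observations

The error per measurement is $O(|\beta'|\Delta)$ when all orders equal $\beta$. For fixed $\beta$ it is $o(n)$ for as many as $k=2^{o(n)}$ bases. For $k\le2^{\sqrt n}$ it remains $o(n)$ at $\beta=1-n^{-1/3}$. The change from the bound $q_k(h)$ to the von Neumann bound $\frac k2(n+h)$ therefore occurs within a vanishing window of orders.

There is also a tripartite consequence. Every state $\rho_{ABC}$ satisfies $H(A|B)+H(A|C)\ge0$. By Corollary 3.3, one of the two observers has at most $c_0|\beta'|\Delta$ bits of order-$\beta$ information about each measurement, with at most two exceptions.

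### 4.2 Advantages and drawbacks

The relations hold for mixed states and for memories of every finite dimension, and their leading terms are optimal for each $k$. They hold for the bases constructed here. We make no claim about Haar-random or mutually unbiased bases, and we do not give efficient circuits.

Rényi entropies below order one are sensitive to events of small probability. Our bounds therefore do not imply lower bounds on the smooth min-entropy, and they should not be read as secrecy statements.

### 4.3 Future work

At least one exceptional index is necessary in Theorem 3.2, because $A$ may be prepared in a basis vector. We do not know whether one exception suffices.

The obstruction in Proposition 3.4(3) uses states of very negative conditional min-entropy. Our argument does not decide whether the sharp function $q_k$ can be attained by measured von Neumann entropies when $h$ is taken to be $H_{\min}(A|B)$. It would also be useful to know whether the error $\sqrt n\log n$ can be reduced to a constant, as it can without memory.

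## Appendix A Reduction to flat states

We prove Lemma 3.7. Put $s=1/|\alpha'|\in(0,\frac12]$. The first step is a form of the fixed-point property of Rényi optimisers found by Hayashi and Tomamichel [28].

### A.1 A tilted vector

Work on the supports of the marginals of $\psi$ on $B$ and $C$. Define
$$\Phi(b)=\operatorname{tr}_{AC}\big(b_C|\psi\rangle\langle\psi|\big),\qquad\Phi'(a)=\operatorname{tr}_{AB}\big(a_B|\psi\rangle\langle\psi|\big).$$
These linear maps preserve positive definiteness.

Give the positive definite matrices the complete metric $\|\log(x^{-1/2}yx^{-1/2})\|_\infty$ of Thompson [29]. Inversion is an isometry, and $\Phi,\Phi'$ are non-expansive. By operator monotonicity, $x\mapsto x^r$ is $r$-Lipschitz for $0<r\le1$. The composite
$$b\ \longmapsto\ a=\Phi(b^{-1})^{s/(1-s)}\ \longmapsto\ \Phi'(a)^{s/(1+s)}$$
is thus a contraction with constant at most $\frac13$.

At its fixed point, $(a^{1/2}\otimes b^{-1/2})\psi$ has marginals $a^{1/s}$ and $b^{1/s}$. Let $Z$ be their common trace and let $\sigma,\tau$ be their normalisations. Then
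$$\phi=Z^{-1/2}(\sigma^{s/2}\otimes\tau^{-s/2})\psi$$
is a unit vector with marginals $\sigma$ and $\tau$.

For any state $\sigma'$ on $B$, the operator $\sigma'^{s/2}\rho_{AB}\sigma'^{s/2}$ has the same non-zero spectrum as $Y=\Phi'(\sigma'^s)$. Since $1/\alpha=1+s$, two applications of Hölder's inequality give
$$\|Y\|_\alpha\le\operatorname{tr}(Y\tau^{-s})=Z\operatorname{tr}(\sigma'^s\sigma^{1-s})\le Z .$$
Therefore
$$H^*:=s^{-1}\log Z\ \ge\ H_\alpha^\uparrow(A|B)\ \ge\ -n. \tag{16}$$

### A.2 Selecting a diagonal

For an integer $b\ge0$, let $P_b$ be the spectral projector of $\sigma$ for $(2^{-b-1},2^{-b}]$. Define $Q_c$ from $\tau$ in the same way, and omit zero projectors. The numbers $\mu_{bc}=\|(P_b\otimes Q_c)\phi\|_2^2$ form a probability distribution. Its marginals are $u_b=\operatorname{tr}P_b\sigma$ and $v_c=\operatorname{tr}Q_c\tau$. Let $G=c-b$ under this distribution.

The marginal of $P_b\phi$ on $C$ is at most $\tau$. Its rank is at most $N\operatorname{rank}P_b\le N2^{b+1}u_b$. So for an integer $r\ge0$, its weight on the projectors $Q_c$ with $c\ge b+r$ is at most $2^{n+1-r}u_b$. Summing over $b$, and arguing symmetrically, gives
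$$\Pr[G\ge r]\le2^{n+1-r},\qquad\Pr[G\le-r]\le2^{n+1-r}. \tag{17}$$

By Jensen's inequality,
$$1=\|\psi\|_2^2=Z\langle\phi|\sigma^{-s}\otimes\tau^s|\phi\rangle\ge\mathbb E\,2^{s(H^*-G-1)}\ge2^{s(H^*-\mathbb EG-1)} .$$
Hence $\mathbb EG\ge H^*-1$. From (17) we have $\mathbb E(G-n-3)_+\le\frac14$. Together with $H^*\ge-n$, this gives
$$\mathbb EG\le H^*-2+(2n+5)\Pr[G\ge H^*-2]+\tfrac14 .$$
It follows that $\Pr[G\ge H^*-2]\ge1/(4n)$.

From this event discard the pairs with $|c-b|\ge2n$. By (17) they have probability at most $2^{2-n}\le1/(16n)$. Then discard the pairs with
$$\mu_{bc}<\frac{u_b+v_c}{128n^2}.$$
Each $b$ and each $c$ occurs in fewer than $4n$ of the remaining pairs, so this removes probability at most $1/(16n)$.

Probability at least $1/(8n)$ is left. Thus there is an integer $g$, with $H^*-2\le g<2n$, such that the retained pairs with $c-b=g$ have total probability at least $1/(32n^2)$. These pairs $(P_b,Q_c)$ are our blocks.

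### A.3 Verifying the bounds

Put $\gamma=2^{s(H^*-g)}$ and recall that $\psi=Z^{1/2}(\sigma^{-s/2}\otimes\tau^{s/2})\phi$. On a retained block, the spectral bounds on $\sigma$ and $\tau$ show that $(P_b\otimes Q_c)\psi$ has squared norm at least $\gamma\mu_{bc}/2$. They also show that its marginals on $B$ and $C$ have operator norms at most $2\gamma2^{-b}$ and $2\gamma2^{-c}$.

After normalisation these two norms are at most $4\cdot2^{-b}/\mu_{bc}$ and $4\cdot2^{-c}/\mu_{bc}$. The ranks satisfy
$$\operatorname{rank}P_b\le2^{b+1}u_b\le256n^2\,2^b\mu_{bc},\qquad2^c\mu_{bc}\le\operatorname{rank}Q_c\le256n^2\,2^c\mu_{bc}.$$
So every block is flat with $L=1024n^2$, and
$$\log\frac{\operatorname{rank}Q_c}{\operatorname{rank}P_b}\ge g-\log(256n^2).$$

Set $t=g-H^*+2$, which lies in $[0,4n]$. The last bound equals $H^*+t-\log L$, and the total weight is at least $\gamma/(64n^2)\ge2^{-st}/L$. Together with (16), this proves Lemma 3.7. ∎
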